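# ON COVERING BANACH SPACES FROM CLOSED SUBSETS OF HILBERT AND $L_r$ SPACES

Claude

*Autonomous unpublished manuscript*

**1. The covering problem.** Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be nonempty and closed, and let $f:\Omega\to Y$ be Lipschitz. Following [6, 7], $f$ *covers in a neighborhood* of $x\in\Omega$ if there are $\alpha,\delta>0$ such that

$$B_{\alpha\rho}(f(u))\subset f(\Omega\cap B_\rho(u))\tag{1}$$

for all $u\in\Omega\cap B_\delta(x)$ and $0<\rho\le\delta$. If (1) holds for all $u\in\Omega$ and $\rho>0$, then $f$ *covers globally*. In this case $f$ is onto, and $Y$ is a *Lipschitz quotient* of $\Omega$ in the terminology of [2]. Let us say that *$X$ covers $Y$* if some Lipschitz mapping from a closed subset of $X$ into $Y$ covers in a neighborhood of some point.

In [7] property (1) serves as the nonlinear counterpart of the openness of a surjective operator, and the extremality of arbitrary closed sets is expressed as its failure. The classical open mapping theorem has a structural consequence. If $\Omega$ is a subspace and $f$ is linear and onto, then $Y$ is isomorphic to a quotient of a subspace of $X$. In particular, $Y$ is isomorphic to a Hilbert space whenever $X$ is. We ask how much of this survives for an arbitrary closed set $\Omega$.

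Recall that $Y$ is *$q$-convex*, $2\le q<\infty$, if for some equivalent norm and some $\kappa>0$

$$\Big\|\frac{y+z}{2}\Big\|^q+\kappa\|y-z\|^q\le\frac{\|y\|^q+\|z\|^q}{2},\qquad y,z\in Y.\tag{2}$$

A space is superreflexive if and only if it is $q$-convex for some $q$. The space $L_p=L_p[0,1]$ is $q$-convex if and only if $1<p\le q$ (see [1, 12]).

The closest earlier results are the following. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] proved that a Banach space which is a Lipschitz quotient of a *whole* Hilbert space is isomorphic to a Hilbert space. At the other extreme, every separable Banach space is a Lipschitz quotient of a metric tree [5]. For subsets of superreflexive spaces Mendel and Naor, building on [9], obtained a necessary condition.

**Theorem A** [11]. *If a Banach space $Y$ is a Lipschitz quotient of a subset of a $q$-convex Banach space, then $Y$ is $q$-convex.*

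We prove two converses. Denote by $S_p^N$ the space of real $N\times N$ matrices with the norm $\|v\|_p=(\sum_i s_i(v)^p)^{1/p}$, where $s_1(v)\ge s_2(v)\ge\dots$ are the singular values.

**Theorem 1.** *Let $1<p<2$ and let $Y$ be $\ell_p$, $L_p$ or the Schatten class $S_p$. More generally, let $Y$ be a separable Banach space whose finite-dimensional subspaces are uniformly isomorphic to subspaces of the spaces $S_p^N$. Then there are a closed subset $\Omega$ of a separable Hilbert space and a Lipschitz mapping $f:\Omega\to Y$ which covers globally.*

Thus a Hilbert space covers spaces which are not isomorphic to it, and the theorem of [2] does not extend to closed subsets. Since $L_p$ has no Rademacher type greater than $p$, covering does not preserve the exponent of type either.

**Theorem 2.** *Let $Y$ be a separable $q$-convex Banach space and let $2\le q<r<\infty$. Then there are a closed set $\Omega\subset L_r$ and a Lipschitz mapping $f:\Omega\to Y$ which covers globally.*

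These theorems give necessary and sufficient conditions.

**Corollary 2.1.** *Let $1<r<\infty$ and $1\le p<\infty$. Then $L_r$ covers $L_p$ if and only if $1<p\le\max\{2,r\}$.*

**Corollary 2.2.** *A separable Banach space $Y$ is superreflexive if and only if $L_r$ covers $Y$ for some $r\in[2,\infty)$. Moreover,*

$$\inf\{r\ge2:\ L_r\text{ covers }Y\}=\inf\{q\ge2:\ Y\text{ is }q\text{-convex}\}.$$

*Proof of the corollaries.* By proposition 1 below, local covering from $L_r$ implies global covering. As $L_r$ is $\max\{2,r\}$-convex, theorem A gives the necessary conditions in both statements. The rest of corollary 2.2 is theorem 2. In corollary 2.1, the case $1<p\le2$ follows from theorem 1 and the fact that $L_r$ contains a copy of $\ell_2$. The case $2<p<r$ follows from theorem 2, and the case $p=r$ is trivial. ∎

We do not decide whether theorem 2 holds with $r=q$ for every separable $q$-convex space. Theorem 1 reaches this endpoint, with $q=2$, for the spaces listed in it.

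Section 2 reduces both theorems to a problem about finite trees. Theorem 1 is proved in sections 3 and 4, and theorem 2 in section 5. Section 6 contains an application to extremal systems.

**2. Lifting of trees.** All trees are rooted and are identified with their sets of vertices. The predecessor of a vertex $a$ other than the root is denoted by $a^-$. Trees were used to construct Lipschitz quotients in [5], and an isometric Hilbert space analogue of the next statement is proved in [8].

**Proposition 1.** *Let $Y$ be separable and $1<r<\infty$. The following conditions are equivalent.*

(i) *$L_r$ covers $Y$.*

(ii) *There is $K>0$ with the following property. For every finite tree $T$ and every $\varphi:T\to Y$ with $\|\varphi(a)-\varphi(a^-)\|\le1$ on all edges, there is $\psi:T\to L_r$ such that*

$$\|\psi(a)-\psi(a^-)\|\le K\quad\text{on all edges},\tag{3}$$

$$\|\varphi(a)-\varphi(b)\|\le K\big(\|\psi(a)-\psi(b)\|+1\big)\quad\text{for all }a,b\in T.\tag{4}$$

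(iii) *Some Lipschitz mapping from a closed subset of $L_r$ into $Y$ covers globally.*

*Proof.* Clearly (iii) implies (i).

Suppose that $f$ covers in a neighborhood of $x$. We may assume that $\varphi$ vanishes at the root. For small $\varepsilon>0$ we can start from $x$ at the root and apply (1) along successive edges. This gives points $u(a)\in\Omega$ with

$$f(u(a))=f(x)+\varepsilon\varphi(a),\qquad \|u(a)-u(a^-)\|\le\varepsilon/\alpha .$$

Then $\psi=u/\varepsilon$ satisfies (ii) with $K=\max\{1/\alpha,\operatorname{Lip}f\}$.

Now suppose (ii). Let $Q$ be a countable dense subset of $Y$. Let $T_\infty$ be the tree of all finite sequences $a=(v_1,\dots,v_n)$ in $Q$, and put $\varphi(a)=v_1+\dots+v_n$. Exhaust $T_\infty$ by increasing finite subtrees $T_j$ containing the root.

Subdivide each edge of $T_j$ with increment $v$ into $\lfloor j\|v\|\rfloor+1$ edges and extend $\varphi$ linearly. Apply (ii) to $j\varphi$, translate the resulting mapping so that it vanishes at the root, and divide it by $j$. This gives $\psi_j:T_j\to L_r$ with

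$$\|\psi_j(a)-\psi_j(a^-)\|\le K\big(\|\varphi(a)-\varphi(a^-)\|+1/j\big),$$

$$\|\varphi(a)-\varphi(b)\|\le K\big(\|\psi_j(a)-\psi_j(b)\|+1/j\big).$$

For each $a$ the sequence $\psi_j(a)$ is bounded. An ultrapower of $L_r$ is an $L_r(\mu)$ space [4], so its separable subspaces embed isometrically into $L_r$. Passing to the ultrapower, we obtain $\psi:T_\infty\to L_r$ satisfying both inequalities without the terms $1/j$.

Let $\Omega$ be the closure of $\psi(T_\infty)$. The formula $f(\psi(a))=\varphi(a)$ defines a $K$-Lipschitz mapping, which extends to $\Omega$.

Take $u\in\Omega$, $y\ne f(u)$ and $\varepsilon>0$. Choose $a$ with $\|\psi(a)-u\|\le\varepsilon$, and write

$$y-\varphi(a)=\sum_{n\ge1}v_n,\qquad v_n\in Q,\qquad \sum_n\|v_n\|\le\|y-\varphi(a)\|+\varepsilon .$$

The points $\psi(a,v_1,\dots,v_n)$ converge to some $u'\in\Omega$ with $f(u')=y$, and

$$\|u'-u\|\le\varepsilon+K\big(\|y-f(u)\|+K\varepsilon+\varepsilon\big).$$

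For small $\varepsilon$ this is at most $2K\|y-f(u)\|$. Hence $f$ covers globally with $\alpha=1/(2K)$. ∎

**3. Covering from a Hilbert space (one register).** Fix $1<p<2$ and $N$. In sections 3 and 4 the letter $C$ denotes constants depending only on $p$, and $|\cdot|$ denotes a Hilbert norm.

On matrices of rank at most $n$ one has $\|v\|_p\le n^{1/p-1/2}\|v\|_2$. We therefore store a moving point of $S_p^N$ as a sum of layers of controlled approximate rank, and give larger Hilbert weights to the layers of larger rank. New increments raise the ranks, so the content of each layer must be passed gradually to the next one.

Put $\rho_k=2^{-k}$, $k\ge0$, and $\lambda=(1-2^{1-p})^{-1}$. Let $P_kv$ be the matrix with the same singular vectors as $v$ and with singular values $\min\{s_i(v),\rho_k\}$. Let

$$m_k(v)=\sum_i\min\{s_i(v),\rho_k\}.$$

Then

$$\|v-P_kv\|_1=\|v\|_1-m_k(v),\qquad \|P_kv\|_2^2\le\rho_km_k(v),\qquad m_k\le2m_{k+1}.\tag{5}$$

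We use two standard facts, which follow from the inequalities of Rotfel'd and Ky Fan respectively [3]:

$$m_k(v+v')\le m_k(v)+m_k(v'),\qquad \Big\|\sum_kE_k\Big\|_p^p\le\sum_i\Big(\sum_ks_i(E_k)\Big)^p.\tag{6}$$

A *register* $R$ consists of an integer $w\ge0$ and a convergent sequence of matrices $M_0=0,M_1,M_2,\dots$. It is *empty* if $w=0$ and all $M_k=0$. We associate with it

$$y=\lim_kM_k,\qquad U=\big(\rho_k^{p/2-1}(M_{k+1}-M_k)\big)_{k\ge0},$$

$$\sigma=\sum_k\rho_k^{p-1}m_k(M_k),\qquad \Phi=\sum_k\rho_k^{p-1}\|M_k\|_1 .$$

The sequence $U$ is measured in the Hilbert space $H=\ell_2(S_2^N)$. The register is *light* if $\sigma\le8\lambda$ and *heavy* otherwise. Three operations are allowed.

- *Loading* a matrix $v$ with $\|v\|_p\le1$ into a light register replaces $M_k$ by $M_k+v-P_kv$ and $w$ by $w+2$. It adds $v$ to $y$.
- *Relaxing* a heavy register replaces $M_k$ by $M_k-P_kM_k$. It changes neither $w$ nor $y$.
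- *Unloading* a register with $w\ge1$ replaces $M_k$ by $(1-1/w)M_k$ and $w$ by $w-1$. It subtracts from $y$ the *released* matrix $y/w$.

Each operation preserves $M_0=0$. From now on we consider only registers obtained from the empty one by finitely many operations.

**Lemma 1.** *Loading increases $\Phi$ by at most $\lambda$, relaxing decreases it by more than $8\lambda$, and unloading does not increase it. Every register satisfies*

$$\|y\|_p\le w/2,\qquad \Phi\le\lambda w/2,\qquad \sigma\le9\lambda .\tag{7}$$

*Every operation changes $U$ by at most $C$.*

*Proof.* Consider loading $v$, and write $s_i=s_i(v)$. By (6) and the inequality $m_k\le\|\cdot\|_1$, both $\sigma$ and $\Phi$ increase by at most

$$\sum_k\rho_k^{p-1}\|v-P_kv\|_1\le\sum_is_i\sum_{\rho_k<s_i}\rho_k^{p-1}\le\lambda\sum_is_i^p\le\lambda .$$

The matrix $M_{k+1}-M_k$ changes by $P_kv-P_{k+1}v$. The singular value of this change corresponding to $s_i$ is at most $\rho_{k+1}$, and it is zero unless $s_i>\rho_{k+1}$. Since $\rho_k^{p-2}\le\rho_{k+1}^{p-2}$, the change of $U$ satisfies

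$$|\Delta U|^2\le\sum_i\sum_{\rho_{k+1}<s_i}\rho_{k+1}^p\le2 .$$

Relaxing does not increase $\sigma$, and by (5) it decreases $\Phi$ by exactly $\sigma>8\lambda$. Also by (5), $\sum_k\rho_k^{p-2}\|P_kM_k\|_2^2\le\sigma$. Hence $|\Delta U|\le2\sqrt\sigma\le2\sigma$.

Unloading multiplies $w$, $y$, $U$ and $\Phi$ by the same factor $1-1/w$ and does not increase $\sigma$.

Induction on the number of operations now gives (7), and also

$$|U|+2\Phi\le(1+\lambda)w .$$

Therefore relaxing changes $U$ by at most $6\sqrt\lambda$, and unloading changes it by $|U|/w\le1+\lambda$. ∎

By (7), a register with $w=0$ is empty, and a released matrix has norm at most $1/2$.

**Lemma 2.** *Any two registers $R$, $R'$ satisfy $\|y-y'\|_p\le C(|U-U'|+1)$.*

*Proof.* Put $E_k=(M_{k+1}-M_k)-(M'_{k+1}-M'_k)$, so that $y-y'=\sum_kE_k$. Write $b_{ik}=s_i(E_k)$ and

$$\mu_i=\sum_k\rho_k^{p-1}\min\{b_{ik},\rho_k\},\qquad d_i^2=\sum_k\rho_k^{p-2}b_{ik}^2 .$$

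Then $\sum_id_i^2=|U-U'|^2$. By (5)–(7),

$$\sum_i\mu_i=\sum_k\rho_k^{p-1}m_k(E_k)\le5(\sigma+\sigma')\le90\lambda .$$

Let $\tau_i$ be the largest $\rho_k$ for which $b_{ik}\ge\rho_k$, or zero if there is none. Then $\tau_i^p\le\mu_i$. Since $p<2$, the Cauchy–Schwarz inequality gives

$$\sum_{\rho_k\le\tau_i}b_{ik}\le d_i\Big(\sum_{\rho_k\le\tau_i}\rho_k^{2-p}\Big)^{1/2}\le Cd_i\tau_i^{1-p/2}.$$

Let $e_i$ be the sum of the remaining $b_{ik}$. Each of them is less than $\rho_k$, so those with $\rho_k\le e_i/4$ contribute at most $e_i/2$. The others contribute at least $e_i/2$, whence

$$\mu_i\ge(e_i/4)^{p-1}e_i/2\ge e_i^p/8 .$$

By (6) and Hölder's inequality,

$$\|y-y'\|_p^p\le C\sum_i\big(d_i^p\mu_i^{1-p/2}+\mu_i\big)\le C\Big(\sum_id_i^2\Big)^{p/2}\Big(\sum_i\mu_i\Big)^{1-p/2}+C\sum_i\mu_i .$$

This proves the lemma. ∎

**4. Covering from a Hilbert space (a stack of registers).** A heavy register cannot accept new increments. While it relaxes, the increments will be placed in another register, whose content is returned later. The second register may become heavy in its turn, so we use a stack.

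Let $T$ be a finite tree. Let $\varphi:T\to S_p^N$ vanish at the root and have increments of norm at most $1/2$. To each vertex we assign registers $R_1,R_2,\dots$, of which the first $n$ are nonempty and the rest are empty. At the root $n=0$.

To pass from $a^-$ to $a$, put $v=\varphi(a)-\varphi(a^-)$ and use the first applicable rule.

1. If $n\ge2$ and $R_{n-1}$ is light, unload $R_n$, releasing a matrix $z$, and load $v+z$ into $R_{n-1}$.
2. If $n\ge1$ and $R_n$ is light, load $v$ into $R_n$. If $n\ge2$, also relax $R_{n-1}$.
3. Load $v$ into the empty register $R_{n+1}$. If $n\ge1$, also relax $R_n$.

All these operations are allowed, and the nonempty registers always form an initial segment. Denote the quantities associated with $R_j$ at the vertex $a$ by $w_j(a)$, $y_j(a)$, $U_j(a)$. Each rule adds $v$ to $\sum_jy_j$, so

$$\varphi(a)=\sum_jy_j(a).\tag{8}$$

If $R_j$ is nonempty at $a$, let $\beta_j(a)$ be its *birth vertex*. This is the last vertex on the path from the root to $a$ at which $R_j$ changed from empty to nonempty.

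**Lemma 3.** *For all $a$ and $j$ one has $w_{j+1}(a)\le w_j(a)/4$.*

*Proof.* Suppose that $R_{j+1}$ is nonempty at $a$, and consider the steps from $\beta_{j+1}(a)^-$ to $a$. At the beginning of this period all $R_l$ with $l>j$ are empty. During the period $R_j$ is never unloaded.

For $l>j$ let $N_l$ be the number of loadings of $R_l$ in this period. Put $N_j=w_j(a)/2$. This equals half the initial value of $w_j$ plus the number of loadings of $R_j$.

For each $l\ge j$, lemma 1 shows that the initial value of $\Phi$ for $R_l$ and all its later increases total at most $\lambda N_l$. Hence $R_l$ is relaxed at most $N_l/8$ times. For $l>j$ it is unloaded at most $2N_l$ times, because $w_l$ starts from zero.

Each loading of $R_l$ with $l>j$ is accompanied by a relaxation of $R_{l-1}$ or by an unloading of $R_{l+1}$. Thus

$$N_l\le N_{l-1}/8+2N_{l+1},\qquad l>j .$$

If $N_{l+1}\le N_l/4$, this gives $N_l\le N_{l-1}/4$. Since $N_l=0$ for large $l$, downward induction yields $N_{j+1}\le N_j/4$. Finally, $w_{j+1}(a)\le2N_{j+1}\le w_j(a)/4$. ∎

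*Proof of theorem 1.* Let $(\mathbf e_c)_{c\in T}$ be the standard basis of $\ell_2(T)$. Define a mapping into the Hilbert space $\ell_2(H\oplus\ell_2(T))$ by

$$\psi(a)=\big(U_j(a),\ w_j(a)\,\mathbf e_{\beta_j(a)}\big)_{j\ge1},$$

where an empty register contributes zero. Along an edge at most two registers change, each by one operation. A birth vertex does not change while its register remains nonempty. Hence $|\psi(a)-\psi(a^-)|\le C$ by lemma 1.

Let $a,b\in T$ and $D=|\psi(a)-\psi(b)|$. Let $j$ be the first index for which either $R_j$ is empty at one of these vertices, or $\beta_j(a)\ne\beta_j(b)$. Then $w_j(a)\le D$ and $w_j(b)\le D$. By (7) and lemma 3,

$$\sum_{l\ge j}\big(\|y_l(a)\|_p+\|y_l(b)\|_p\big)\le\tfrac43D .$$

If $j\ge2$, then $c=\beta_{j-1}(a)=\beta_{j-1}(b)$ is a common ancestor of $a$ and $b$, and $R_{j-1}$ is nonempty on both paths from $c$ to these vertices. On these paths $n\ge j-1$, and the rules change only registers with indices at least $n-1$. Therefore

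$$y_l(a)=y_l(c)=y_l(b),\qquad l\le j-3 .$$

At most two indices remain, namely $j-2$ and $j-1$. Applying lemma 2 to them and using (8), we obtain

$$\|\varphi(a)-\varphi(b)\|_p\le C(D+1).$$

After rescaling $\varphi$ by a factor of two, this is condition (ii) of proposition 1 for $r=2$ and the space $S_p^N$, with $K$ independent of $N$. Each instance of (ii) involves only a finite-dimensional subspace, so (ii) holds for every $Y$ in the theorem. Proposition 1 completes the proof. ∎

**5. Covering from $L_r$.** Here a branch is recorded through its deviations from straight motion at all scales. Assigning separate coordinates to pieces of branches is a familiar device in embeddings of trees [9, 10]. Estimate (9) is a form of the martingale argument of [12].

*Proof of theorem 2.* Equip $Y$ with a norm satisfying (2). Constants $C$ now depend only on $\kappa$, $q$ and $r$. Let $T$ and $\varphi$ be as in proposition 1 (ii).

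Along a branch starting at the root, let $x(s)$ be the value of $\varphi$ at depth $s$. Put $x(s)=x(0)$ for $s<0$. All intervals below consist of integers. For $k\ge0$ set

$$V_k(s)=2^{-k}\big(x(s)-x(s-2^k)\big),\qquad \gamma_k(s)=\|V_k(s)-V_k(s-2^k)\| .$$

We have $\|V_k(s)\|\le1$, and $V_{k+1}(s)$ is the mean of $V_k(s)$ and $V_k(s-2^k)$. Summing (2) over an interval $J$ gives

$$\kappa\sum_{s\in J}\gamma_k(s)^q\le\sum_{s\in J}\|V_k(s)\|^q-\sum_{s\in J}\|V_{k+1}(s)\|^q+2^{k-1}.$$

Consequently

$$\sum_{i\le k}\sum_{s\in J}\gamma_i(s)^q\le(\#J+2^k)/\kappa .\tag{9}$$

A *block of level $k$* is an interval $I=(j2^k,(j+1)2^k]$ with $j\ge0$. Let $I^+=I+2^k$, and let $g_I$ be the mean of $\gamma_k^q$ over $I$. Put $G_k(s)=g_I$ for $s\in I^+$, and $G_k(s)=0$ for $s\le2^k$.

Call level $k$ *active* at step $s$ if $\sum_{i\le k}G_i(s)\le6/\kappa$. This depends only on the part of the branch preceding $s$. If the branch contains $I^+$, then (9) with $J=I\cup I^+$ gives

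$$\sum_{s\in I^+}\sum_{i\le k}G_i(s)\le3\cdot2^k/\kappa .$$

Hence level $k$ is active for at least half of the steps in $I^+$.

We define $\psi$ with values in $\ell_r\subset L_r$. One coordinate records the depth of a vertex. The others are indexed by pairs $(k,c)$ with $c\in T$, and vanish at the root. At step $s$, for each active level $k$ with $s>2^k$, take the block $I$ of level $k$ such that $s\in I^+$. Add $g_I^{1/r}$ to the coordinate $(k,c)$, where $c$ is the vertex of the branch at the end of $I$. The active levels form an initial segment, so

$$\|\psi(a)-\psi(a^-)\|^r\le1+6/\kappa .$$

This proves (3).

Let $a,b\in T$ and $D=\|\psi(a)-\psi(b)\|$. Let $x$ and $x'$ describe the two branches, let $t$ be the smaller of their depths, and put $z=x-x'$. The depths differ by at most $D$, so for (4) it suffices to prove that $\|z(t)\|\le C(D+1)$.

For $h=2^k$ write $\Delta_h^2z(s)=z(s)-2z(s-h)+z(s-2h)$. Let $I$ be a block of level $k$ with $I^+\subset(0,t]$. If the branches coincide up to the end of $I$, then $\Delta_h^2z=0$ on $I$. Otherwise they use different coordinates for $I$. The coordinate used by the first branch is at least $hg_I^{1/r}/2$ in $\psi(a)$ and is zero in $\psi(b)$. Thus $g_I\le(2D/h)^r$, and the same bound holds for the second branch. Since $\gamma_k\le2$, in both cases

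$$\frac1h\sum_{s\in I}\|\Delta_h^2z(s)\|\le2h\min\{2,(2D/h)^{r/q}\}.\tag{10}$$

We recover $z(t)$ by linear extrapolation. Fix $\bar k$ with $2^{\bar k}\ge t$, and choose an integer $\theta$ uniformly at random modulo $2^{\bar k}$. For $k\le\bar k$ and $h=2^k$, let $t_k$ be the integer in $(t-3h,t-2h]$ congruent to $\theta$ modulo $h$. Put

$$Z_k=z(t_k)+\frac{t-t_k}{h}\big(z(t_k)-z(t_k-h)\big).$$

Then $Z_{\bar k}=0$ and $\|Z_0-z(t)\|\le8$.

The point $t_{k+1}$ is either $t_k-2h$ or $t_k-3h$. Hence $Z_{k+1}-Z_k$ is a combination of the values $z(t_k-jh)$, $0\le j\le5$, with bounded coefficients. This combination vanishes when $z$ is affine. Subtracting from $z$ the affine function which agrees with it at $t_k$ and $t_k-h$, we get

$$\|Z_{k+1}-Z_k\|\le C\sum_{j=0}^3\|\Delta_h^2z(t_k-jh)\| .$$

Averaging over $\theta$ gives

$$\mathbb E\|Z_{k+1}-Z_k\|\le\frac Ch\sum_{t-6h<s\le t-2h}\|\Delta_h^2z(s)\| .$$

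The terms with $s\le0$ vanish. The others lie in at most five blocks $I$ of level $k$, each with $I^+\subset(0,t]$. By (10),

$$\|z(t)\|\le8+C\sum_{k\ge0}2^k\min\{1,(D/2^k)^{r/q}\}\le C(D+1),$$

where the last inequality uses $r>q$. This proves (4), and proposition 1 completes the proof. ∎

**6. Extremal pairs of sets.** According to [7], closed sets $\Omega_1,\Omega_2\subset X$ form an *extremal system in a neighborhood* of $x\in\Omega_1\cap\Omega_2$ exactly when the mapping $(\omega_1,\omega_2)\mapsto\omega_1-\omega_2$ on $\Omega_1\times\Omega_2$ does not cover in a neighborhood of $(x,x)$. In an Asplund space this is equivalent to the generalized Euler equation [7]: for every $\varepsilon>0$ there are Fréchet normals $x_i^*$ to $\Omega_i$, at points within $\varepsilon$ of $x$, such that

$$\|x_1^*+x_2^*\|<\varepsilon,\qquad \|x_1^*\|+\|x_2^*\|=1 .$$

For $p\ne2$, any two subspaces of $L_p$ isomorphic to Hilbert spaces form an extremal system. Otherwise their sum would be $L_p$, which would then be isomorphic to a quotient of a Hilbert space. For closed sets the answer is different. Call a set *Hilbertian* if it admits a bi-Lipschitz embedding into a Hilbert space.

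**Theorem 3.** *Let $1\le p<\infty$. Every two closed Hilbertian subsets of $L_p$ form an extremal system in a neighborhood of each of their common points if and only if $p=1$ or $p>2$.*

*Proof.* Suppose that such a pair is not extremal in a neighborhood of some common point. The space $\Omega_1\times\Omega_2$ is complete, separable and Hilbertian, so it is bi-Lipschitz equivalent to a closed subset of $L_2$. Hence $L_2$ covers $L_p$, and $1<p\le2$ by corollary 2.1.

Conversely, for $p=2$ take $\Omega_1=\Omega_2=L_2$. For $1<p<2$ the space $L_p$ contains a complemented copy of $\ell_2$, so it is isomorphic to $L_2\times L_p$. We work in this product with the maximum norm.

Take $\Omega\subset L_2$ and $f:\Omega\to L_p$ from theorem 1, and let $\alpha$ be the constant in (1). Put

$$\Omega_1=\{(u,f(u)):u\in\Omega\},\qquad \Omega_2=L_2\times\{0\}.$$

Both sets are closed and Hilbertian. They intersect because $f$ is onto.

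Let $\omega_1=(u,f(u))$, $\omega_2\in\Omega_2$ and $\|(\xi,\eta)\|\le\alpha\rho/(1+\alpha)$. Choose $u'\in\Omega$ with $f(u')=f(u)+\eta$ and $\|u'-u\|\le\|\eta\|/\alpha$. Then

$$(\xi,\eta)=(u'-u,\ \eta)-(u'-u-\xi,\ 0).$$

The two vectors on the right belong to $\Omega_1-\omega_1$ and $\Omega_2-\omega_2$ respectively, and both have norm at most $\rho$. The difference mapping therefore covers globally, and the pair is not extremal in a neighborhood of any common point. ∎
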